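# Probability of existence of the least sum of squares of trimmed residuals estimator for normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least sum of squares of trimmed (LST) residuals estimator minimizes the sum of the squared residuals that lie within α median absolute deviations of their median. Zuo (2022) states that a minimizer always exists. We show that it need not, and determine how often it does. For n independent observations from a nonsingular normal law, with a fixed number p ≥ 2 of coefficients including the intercept, the probability of existence is $n^{-2(p-1)/3+o(1)}$ for every fixed α > 1. At the default value α = 1 it is $n^{-1/3+o(1)}$ for p = 2 and $n^{-1/2+o(1)}$ for every p ≥ 3. The proof combines an exact formula, valid for elliptical densities, with a persistence estimate for a Poisson field on the sphere.

**Key words and phrases:** depth trimming, robust regression, existence of minimizers, persistence exponent.

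**Running title:** Probability of existence of the LST

## 1 Introduction

Consider observations $(x_i',y_i)'\in\mathbb R^p$, $i=1,\dots,n$, from the linear model
$$y=(1,x')\beta_0+e,$$
where $p\ge2$ and a prime denotes the transpose. A candidate $\beta\in\mathbb R^p$ has residuals $r_i=y_i-(1,x_i')\beta$.

The least squares (LS) estimator minimizes $\sum r_i^2$. The least trimmed squares (LTS) estimator of Rousseeuw (1984) sums only a fixed number of the smallest squares. Its objective is a minimum of finitely many LS objectives, so it always exists and is the LS fit of a subset of the data.

The LST estimator (Zuo and Zuo (2023)) trims by distance from the median. Let Med and MAD be the median of the residuals and their median absolute deviation from it. For a constant $\alpha\ge1$, with default value one, the LST minimizes
$$Q(\beta)=\frac1n\sum_{i=1}^n r_i^2\,\mathbb 1\big(|r_i-\mathrm{Med}|\le\alpha\,\mathrm{MAD}\big).$$

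Theorem 2.1(i) of Zuo (2022) asserts, without assumptions, that a minimizer exists, and the asymptotic theory of that article concerns this minimizer. The proof differentiates $Q$ with the indicators held fixed. Zuo and Zuo (2023, Lemma 2.2 and Theorems 2.1–2.2 of the arXiv version) assert continuity of $Q$ and existence of a minimizer. However, $Q$ can jump when the retained set changes.

**Example 1.1** Take $x=(-1,1,0,0,0)$, $y=(0,0,3,8,-10)$ and $\alpha=3$. For a slope $b$ with $|b|\le1$, the values $y_i-bx_i$ have median $|b|$ and MAD $3-|b|$. The first three points are retained and the fifth is trimmed. The fourth is retained exactly when $|b|\le1/2$.

With the best intercept, the first three points have sum of squares $6+2b^2$. Every other triple has sum of squares at least $12.5$ about every line. Hence $\inf 5Q=6.5$, approached as $|b|\downarrow1/2$ and never attained. ■

Is this failure exceptional, or is existence exceptional? Write $\pi_n$ for the probability that $Q$ attains its infimum. We prove that, for independent observations from a nonsingular normal law and fixed $p$ and $\alpha$,
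$$
\pi_n=\begin{cases}
n^{-2(p-1)/3+o(1)},&\alpha>1,\\
n^{-1/3+o(1)},&\alpha=1,\ p=2,\\
n^{-1/2+o(1)},&\alpha=1,\ p\ge3.
\end{cases}\tag{1}
$$
We know of no earlier study of $\pi_n$ beyond the assertions that it equals one.

Here is the mechanism. Existence reduces to a persistence event, of the approximate form $MH+\kappa\rho^2\ge0$ in all directions. Here $\rho$ is a rescaled distance and $H$ is an integer-valued field of size $\sqrt\rho$. Thus $H$ must essentially keep one sign up to distance $|M|^{2/3}$, which has probability about $|M|^{-2(p-1)/3}$.

For $\alpha>1$, $M$ has order $n$. For $\alpha=1$, $M$ is random and spread over a range of order $\sqrt n$. Typical values of $M$ dominate when $p=2$, while the rare values near zero dominate when $p\ge3$.

The balance between $\sqrt\rho$ and $\rho^2$ is that of Kim and Pollard (1990). Persistence exponents for fractional Brownian fields go back to Molchan (1999); see Molchan (2026) and Aurzada and Helmer (2026) for recent work. We borrow Molchan's idea of counting extrema by stationarity. Changes of measure and correlation inequalities are also standard in that subject (Aurzada and Dereich (2013)). The Gaussian results do not apply directly here, because a single observation can decide whether the infimum is attained. We therefore prove the Poisson version that we need.

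Section 2 gives an exact formula for $\pi_n$. Section 3 proves (1). Section 4 draws consequences for the definition and computation of the LST, and Section 5 concludes.

## 2 The LST and its preliminary properties

### 2.1 Depth trimming on the sphere

Assume in this section that the observations are independent with a common elliptical density, and that $n\ge2p+1$. Put $d=p-1$ and $h=\lceil n/2\rceil$.

Almost surely no affine hyperplane contains more than $p$ observations. The MAD is then always positive, and the special convention of Zuo (2022) for a majority of identical residuals is never invoked.

The transformation in Section 4 of Zuo (2022) reparametrizes $\beta$ affinely and multiplies all residuals by a constant. We may therefore assume that the observations $z_i=(x_i',e_i)'$ are spherically distributed.

For $v\in\mathbb R^p\setminus\{0\}$, let $m(v)$ and $s(v)$ be the median and MAD of the projections $v'z_i$. Define
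$$I(v)=\{i:|v'z_i-m(v)|\le\alpha s(v)\},\qquad S_I=\sum_{i\in I}(z_i-\bar z_I)(z_i-\bar z_I)',\qquad q(v)=v'S_{I(v)}v,$$
where $\bar z_I$ is the mean over $I$. We have $|I(v)|\ge h>p$, so $S_{I(v)}$ is positive definite. The function $q$ is even and homogeneous of degree two.

Trimming does not depend on the intercept. Minimizing $nQ$ over the intercept at slope $b$ therefore gives $q((-b',1)')$. With $u_0=(0,\dots,0,1)'$, *the LST exists if and only if $q$ attains its infimum on $\{v:u_0'v=1\}$.*

Since $m$ and $s$ are continuous, $I(\tilde v)\subset I(v)$ for $\tilde v$ near $v$. Since $S_I$ increases with $I$,
$$q(\tilde v)\le\tilde v'S_{I(v)}\tilde v\quad\text{for }\tilde v\text{ near }v.\tag{2}$$
In particular, $q$ is upper semicontinuous.

Call $v$ *generic* if $I(\cdot)$ is constant near $v$, the projections $v'z_i$ are distinct, and, when $\alpha=1$, $|I(v)|=h$. Determining $I(v)$ involves only the signs of finitely many linear forms in $v$. So, almost surely, the nongeneric vectors lie in a finite union of hyperplanes. By rotation invariance, $u_0$ is almost surely generic.

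### 2.2 An exact formula

For a unit vector $u$, put
$$\mathcal J(u)=\frac{\det S_{I(u)}}{|S_{I(u)}u|^p}.$$
Let $\mathcal C$ be the set of unit vectors $u$ such that
$$q(v)\ge (v'S_{I(u)}u)^2/q(u)\quad\text{for all }v\ne0.$$

**Theorem 2.1** Under the assumptions of this section:

(i) almost surely, the LST is unique if it exists, and the LS fit of every subset of more than $p$ observations has a generic direction $(-b',1)'$;

(ii) $\pi_n=E[\mathcal J(u_0)\,\mathbb 1(u_0\in\mathcal C)]$.

**Proof:** Fix the sample. For a unit vector $\theta$, consider minimizing $q$ on $\{\theta'v=1\}$. On this hyperplane the form $v'S_Iv$, with $|I|>p$, has minimum $1/(\theta'S_I^{-1}\theta)$, attained only at
$$v_I(\theta)=S_I^{-1}\theta/(\theta'S_I^{-1}\theta).$$
By (2), any minimizer $v$ of $q$ equals $v_{I(v)}(\theta)$.

For $\theta$ outside a null set, all the $v_I(\theta)$ are generic, and distinct matrices $S_I$ give distinct values of $\theta'S_I^{-1}\theta$. For such $\theta$ there is at most one minimizer. By rotation invariance and Fubini's theorem, $u_0$ is almost surely outside this null set. This proves (i).

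Let $G(u)=S_{I(u)}u/|S_{I(u)}u|$. By the first paragraph and homogeneity, a unit vector $u$ with $\theta'u>0$ yields a minimizer $u/(\theta'u)$ exactly when $G(u)=\theta$ and $u\in\mathcal C$.

Where $I(u)$ is constant, $G$ has Jacobian $\mathcal J(u)$ as a map of the sphere. Almost every $\theta$ has at most one preimage in $\mathcal C$. The set of $\theta$ admitting a minimizer therefore has measure $\int_{\mathcal C}\mathcal J(u)\,du$, where $du$ is normalized surface measure. Taking expectations and using rotation invariance on both sides gives (ii). ■

## 3 The probability of existence of the LST

From now on $z_i\sim\mathcal N(0,I_p)$, and $p$ and $\alpha$ are fixed. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$c=\Phi^{-1}(3/4),\quad \gamma=\alpha c,\quad C_1=2\Phi(\gamma)-1,\quad \kappa=C_1-2\gamma\varphi(\gamma)=\int_{-\gamma}^{\gamma}r^2\varphi(r)\,dr\in(0,1).$$

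All statements are for sufficiently large $n$. The letter $K$ denotes constants depending only on $p$ and $\alpha$. We write $\tilde O(B)$ for a quantity bounded in absolute value by $B\log^Kn$. A quantity is *negligible*, written $O(n^{-\infty})$, if it is smaller than every negative power of $n$. We also use
$$\ell=\exp\{(\log\log n)^2\},\qquad L=\ell^{16},\qquad A=\log L.$$
Thus $\ell$ exceeds every fixed power of $\log n$, while $L$ and $e^{KA^7}$ are $n^{o(1)}$.

### 3.1 Local expansion of the objective

**Lemma 3.1** Let $\Pi$ be the counting measure of an i.i.d. sample, or a Poisson process, on $\mathbb R^p$. Let its mean measure $\mu$ have total mass at most $e^\xi$, where $\xi\ge1$. With probability at least $1-e^{-\xi}$,
$$|\Pi(V)-\mu(V)|\le K\big(\sqrt{\xi\mu(V)}+\xi\big)$$
for all Boolean combinations $V$ of at most four half-spaces.

**Proof:** These sets form a Vapnik–Chervonenkis class. For samples, the claim is the relative deviation inequality for such classes (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). For a Poisson process, condition on the total count, which obeys the same bound by Bernstein's inequality. ■

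Write $I_0=I(u_0)$, $S=S_{I_0}$, $q_0=q(u_0)$ and $\bar z_{I_0}=(\bar x',\bar e)'$. The blocks of $S$ are $S_{xx}$, $S_{xe}$ and $q_0$. Let $\Omega_n$ be the event on which the almost sure properties of Section 2 hold, the bound of Lemma 3.1 holds with $\xi=\log^2n$, and
$$\max_i|z_i|\le\log n,\quad |\bar x|\le \frac{\log n}{\sqrt n},\quad |S_{xe}|\le\sqrt{q_0}\log n,\quad \big\|S_{xx}-|I_0|I_d\big\|\le\sqrt n\log n.$$
Since $I_0$ depends only on the $e_i$, which are independent of the $x_i$, the probability of $\Omega_n^c$ is negligible.

Let $F(u,\tau)=\#\{i:u'z_i\le\tau\}$. On $\Omega_n$, uniformly over unit vectors and real levels, $F(u,\tau)=n\Phi(\tau)+O(\sqrt n\log n)$ and
$$F(u,\tau)-F(v,\tilde\tau)=n\{\Phi(\tau)-\Phi(\tilde\tau)\}+\tilde O\Big(\sqrt{1+n|u-v|+n|\tau-\tilde\tau|}\Big).\tag{3}$$
Indeed, the symmetric difference of the two half-spaces has probability at most $K(|u-v|+|\tau-\tilde\tau|)$. The first estimate and integration by parts show that, uniformly in $u$,
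$$m(u),\quad s(u)-c,\quad \bar e,\quad |I(u)|/n-C_1,\quad q(u)/n-\kappa\quad\text{are all }\tilde O(n^{-1/2}).\tag{4}$$
Hence $\mathcal J(u_0)=(C_1/\kappa)^d+o(1)$ on $\Omega_n$.

On every sample, $\mathcal J(u_0)\le(\sum|z_i|^2)^p/q_0^p$. Also $q_0$ is at least the minimum of $\binom nh$ variables with law $\chi^2_{h-1}$, so a union bound gives $P(q_0\le\varepsilon)\le\varepsilon^{(h-1)/2}$. Thus $E\mathcal J(u_0)^2\le Kn^{2p}$. Theorem 2.1 and the Cauchy–Schwarz inequality yield
$$\pi_n=\{(C_1/\kappa)^d+o(1)\}\,P(u_0\in\mathcal C)+O(n^{-\infty}).\tag{5}$$

The event $u_0\in\mathcal C$ says that
$$D(u):=q(u)-(u'Su_0)^2/q_0\ge0$$
for all unit $u$ with $u'u_0\ge0$. For such $u=(u_x',u_p)'$, write
$$\delta=|u-u_0|,\qquad\rho=n\delta,\qquad\omega=\sqrt{1+\rho}.$$

Let $\mathcal L=\{-\alpha,-1,0,1,\alpha\}$, which has three or five elements. For $j\in\mathcal L$, put $t_j(u)=m(u)+js(u)$. Let $k(u)=\#\{i:u'z_i<t_{-1}(u)\}$. Define $H$, $M$ and coefficients $c_j$ as follows.

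- If $\alpha>1$, then $H(u)=|I(u)|-|I_0|$ and $M=n\gamma^2$. The coefficients are $c_{\pm\alpha}=\pm1$, $c_{\pm1}=\mp\alpha\varphi(\gamma)/\varphi(c)$ and $c_0=0$.
- If $\alpha=1$, then $H(u)=k(u)-k(u_0)$ and $M=4ns(u_0)\{m(u_0)-\bar e\}$. The coefficients are $c_{\pm1}=1/2$ and $c_0=-\varphi(c)/\varphi(0)$.

Given levels $\tau_j$, set
$$W_j(u,w)=F(u,\tau_j+w/n)-F(u_0,\tau_j),\qquad W(u)=\sum_{j\in\mathcal L}c_jW_j(u,0).$$

**Lemma 3.2** On $\Omega_n$, the following hold uniformly in $u$.

(i) $D(u)\ge0$ if $I(u)\supset I_0$ or if $\rho\ge n^{4/5}$.

(ii) $H(u)=\tilde O(\omega)$. If $\tau_j=t_j(u_0)+\tilde O(1/n)$ for all $j$, then $H(u)=W(u)+\tilde O(\sqrt\omega)$.

(iii) If $u$ is generic and $\rho\le n^{4/5}$, then
$$nD(u)=MH(u)+(\kappa+o(1))\rho^2+o(|M|)+\tilde O(1).$$

**Proof:** (i) If $I(u)\supset I_0$, then $q(u)\ge u'Su\ge(u'Su_0)^2/q_0$. In general, (4) gives $D(u)=n\kappa(1-u_p^2)+\tilde O(\sqrt n)$. Since $1-u_p^2\ge\delta^2/2$, this is positive for $\delta\ge n^{-1/5}$.

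(ii) This is a linearization in the manner of Bahadur (1966). By (3), moving the levels by $\tilde O(1/n)$ changes $W$ by $\tilde O(1)$. So take $\tau_j=t_j(u_0)$, and abbreviate $W_j=W_j(u,0)$.

Put $\epsilon=n\{m(u)-m(u_0)\}$ and $\varsigma=n\{s(u)-s(u_0)\}$. By (3) and (4), $W_j=\tilde O(\omega)$ and
$$N_j:=F(u,t_j(u))-F(u_0,t_j(u_0))=W_j+\varphi(jc)(\epsilon+j\varsigma)+\tilde O\big(\sqrt{1+|\epsilon+j\varsigma|}\big).$$
At most $p$ projections coincide, so the definitions of the median and MAD give $N_0=O(1)$ and $N_1-N_{-1}=O(1)$. These relations imply first $\epsilon=\tilde O(\omega)$ and then $\varsigma=\tilde O(\omega)$. Substituting back,
$$\epsilon=-\frac{W_0}{\varphi(0)}+\tilde O(\sqrt\omega),\qquad \varsigma=-\frac{W_1-W_{-1}}{2\varphi(c)}+\tilde O(\sqrt\omega).$$
Finally, $H=N_\alpha-N_{-\alpha}+O(1)$ if $\alpha>1$, and $H=N_{-1}+O(1)$ if $\alpha=1$. This proves (ii).

(iii) Define
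$$\chi_i^+=\mathbb 1(u'z_i\le t_\alpha(u))-\mathbb 1(e_i\le t_\alpha(u_0)),\qquad \chi_i^-=\mathbb 1(u'z_i<t_{-\alpha}(u))-\mathbb 1(e_i<t_{-\alpha}(u_0)).$$
Their sums $N^\pm=\sum_i\chi_i^\pm$ are $\tilde O(\omega)$. Let $\bar r=u'\bar z_{I_0}=\bar e+\tilde O(\delta/\sqrt n)$. Then
$$q(u)-u'Su=\sum_i(\chi_i^+-\chi_i^-)(u'z_i-\bar r)^2-\frac{\{\sum_i(\chi_i^+-\chi_i^-)(u'z_i-\bar r)\}^2}{|I(u)|}.\tag{6}$$

Fix a sign and let $\tau=t_{\pm\alpha}(u_0)$. If $\chi_i^\pm\ne0$, then $u'z_i-\tau=\tilde O(\omega^2/n)$. By (3), there are $\tilde O(\omega^2)$ such indices. Therefore $\sum|\chi_i^\pm|(u'z_i-\tau)^2=\tilde O(\omega^6/n^2)$, and the last term of (6) is $\tilde O(\omega^2/n+\omega^8/n^3)$.

We next show that
$$\sum_i\chi_i^\pm(u'z_i-\tau)=-\tfrac12n\varphi(\tau)\delta^2+\tilde O(\omega^3/n).\tag{7}$$
Take the plus sign; the other case differs only in strictness of inequalities. Replacing $t_\alpha(u)$ by $\tau$ changes $\tilde O(\omega)$ terms, each by $\tilde O(\omega/n)$. The resulting sum equals $-\int_0^{\delta\log n}\#\{i:z_i\in V_w\}\,dw$, where
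$$V_w=\{e\le\tau,\ u'z>\tau+w\}\cup\{e>\tau,\ u'z<\tau-w\}.$$
Each $V_w$ has probability at most $K\delta$. By Lemma 3.1, which is uniform in $\tau$, replacing counts by means costs $\tilde O(\delta\omega)$. Extending the integral of the means to infinity costs $o(\delta)$. For fixed $\tau$, the result is
$$nE\big[(u'z-\tau)\{\mathbb 1(u'z\le\tau)-\mathbb 1(e\le\tau)\}\big]=-n\varphi(\tau)(1-u_p).$$
Since $1-u_p=\delta^2/2$, (7) follows.

Now expand the squares in (6) about the two values of $\tau$, which tend to $\pm\gamma$. Add the term
$$u'Su-(u'Su_0)^2/q_0=u_x'(S_{xx}-S_{xe}S_{xe}'/q_0)u_x=(C_1+o(1))n\delta^2.$$
This gives
$$nD(u)=n\big[(t_\alpha(u_0)-\bar e)^2N^+-(t_{-\alpha}(u_0)-\bar e)^2N^-\big]+(\kappa+o(1))\rho^2+\tilde O\Big(\omega^3+\frac{\omega^6}n+\frac{\omega^8}{n^2}\Big).$$
For $\rho\le n^{4/5}$, the last term is $o(\rho^2)+\tilde O(1)$.

If $\alpha>1$, the square bracket is $\gamma^2H+\tilde O(\omega/\sqrt n)=\gamma^2H+o(1)$. If $\alpha=1$, genericity gives $N^+=N^-=H$, and the bracket is exactly $MH/n$. ■

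### 3.2 Reduction to a Poisson process

We replace the random levels by deterministic ones. For $m_0,s_0\in n^{-1}\mathbb Z$, put $\tau_j=m_0+js_0$ for $j=-1,0,1$. If $\alpha>1$, also put
$$\tau_{\pm\alpha}=m_0\pm\{\alpha s_0+(\alpha+1)A^3/n\}.$$
A *frame* $f$ consists of $m_0$, $s_0$ and integers $(\nu_j)_{j\in\mathcal L}$ such that each of
$$\sqrt n|m_0|,\quad\sqrt n|s_0-c|,\quad \frac{|\nu_j-n\Phi(\tau_j)|}{\sqrt n},\quad|\nu_0-n/2|,\quad|\nu_1-\nu_{-1}-n/2|$$
is at most $\log^3n$. It is *exact* if the first two quantities are at most 1, the third is at most 3 for every $j$, and
$$\nu_0=\lfloor n/2\rfloor+1,\qquad \nu_1-\nu_{-1}=\begin{cases}h,&\alpha=1,\\ \lfloor n/2\rfloor+1,&\alpha>1.\end{cases}$$
Let $E_f$ be the event that $F(u_0,\tau_j)=\nu_j$ for all $j$.

There are $\tilde O(n^{|\mathcal L|/2})$ frames, of which at least $n^{|\mathcal L|/2}/K$ are exact. Stirling's formula bounds the multinomial probability $P(E_f)$ above by $Kn^{-|\mathcal L|/2}$. For exact frames it also gives the lower bound $n^{-|\mathcal L|/2}/K$. Hence
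$$\sum_fP(E_f)=\tilde O(1),\qquad\sum_{f\text{ exact}}P(E_f)\ge1/K.\tag{8}$$

On $\Omega_n$ at least one $E_f$ occurs, as is seen by rounding $m(u_0)$ and $s(u_0)$. On $\Omega_n\cap E_f$, (3) gives $\tau_j=t_j(u_0)+\tilde O(1/n)$. So Lemma 3.2(ii) applies to the levels of $f$, and at most $\tilde O(1)$ of the events $E_f$ occur together on $\Omega_n$.

For $\alpha>1$, put $M_f=M$. For $\alpha=1$, put $M_f=4ns_0(m_0-\bar e_f)$, where $\bar e_f$ is the mean of the $e_i$ in $(\tau_{-1},\tau_1]$. On $\Omega_n\cap E_f$ we have $M_f=M+\tilde O(1)$.

Define the disjoint strips
$$U_j=\{z:|z|\le\log n,\ |e-\tau_j|\le n^{-1/6}\},\qquad U=\bigcup_jU_j.$$
For $\rho\le n^{4/5}$ and $|w|\le L$, a point with $|z|\le\log n$ can contribute to $W_j(u,w)$ only if it lies in $U_j$. We regard $W_j$ in this range as a function of the points in $U_j$.

Let $\mathbb P$ be the law of a Poisson process $\Pi$ whose mean measure $\mu$ is $n$ times the standard normal law restricted to $\{|z|\le\log n\}$. This process is rotation invariant.

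**Lemma 3.3** The following hold uniformly over frames and over events $\mathcal E$ determined by the unordered set of points in $U$.

(i) $P(\mathcal E\mid E_f)=(1+o(1))\mathbb P(\mathcal E)+O(n^{-\infty})$.

(ii) If $\alpha=1$ and $R\ge1$, then
$$P(\mathcal E,\ |M_f|\le R\mid E_f)\le KRn^{-1/2}\,\mathbb P(\mathcal E)+O(n^{-\infty}).$$

(iii) If $\alpha=1$, $f$ is exact and $\ell\le R\le\sqrt n$, then
$$P(\mathcal E,\ R\le M_f\le2R\mid E_f)\ge K^{-1}Rn^{-1/2}\,\mathbb P(\mathcal E)-O(n^{-\infty}).$$

**Proof:** (i) The hyperplanes $e=\tau_j$ cut $\mathbb R^p$ into slabs. Given $E_f$, the slabs carry independent i.i.d. samples of fixed sizes. A slab of probability $P_*$ contains $n_*=nP_*(1+\tilde O(n^{-1/2}))$ points.

The number of these points in $U$ is binomial with parameters $n_*$ and $\varepsilon\asymp n^{-1/6}$. Under $\mathbb P$ it is Poisson with mean $nP_*\varepsilon$. Both counts lie within $n^{0.43}$ of $nP_*\varepsilon$, except with negligible probability. On this range, Stirling's formula shows that the logarithm of the ratio of their probability functions is
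$$O(\varepsilon+n^{0.86-1})+\tilde O(n^{0.43-1/2})=o(1).$$
Given the counts, the positions have the same law in both models.

(ii), (iii) Condition further on the slab of each observation, on which observations lie in $U$, and on the values of the latter. Except with negligible probability, at least $n/4$ other observations have $e_i\in(\tau_{-1},\tau_1]$. These $e_i$ are independent and bounded, with variances bounded below. By the Berry–Esseen theorem, the conditional distribution function of $M_f$ is within $K/\sqrt n$ of a normal one with variance of order $n$. Together with (i), this gives (ii).

For an exact frame, $n_*=nP_*+O(\sqrt n)$ and $\int_{\tau_{-1}}^{\tau_1}r\varphi(r)\,dr=O(n^{-1/2})$. So $E(M_f\mid E_f)=O(\sqrt n)$. Given the slab labels, the finer conditional mean is a sum of independent bounded variables of total variance $O(n^{5/6})$. By Bernstein's inequality it too is $O(\sqrt n)$, except with negligible probability. The approximating normal density is then at least $1/(K\sqrt n)$ on $[R,2R]$, which gives (iii). ■

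### 3.3 Persistence of the Poisson field

For $c_j\ne0$, let $\sigma_j$ be the sign of $c_j$. Give a point of $U_j$ the *height* $\zeta=n\sigma_j(e-\tau_j)$. Adding a point of positive height can only increase $\sigma_jW_j(u,w)$, and adding one of negative height can only decrease it.

We use the following change of measure twice. For $a>0$ and $4\le T\le n^{3/4}$, let
$$\psi=a\zeta^{-1/2}\mathbb 1(1\le\zeta\le T)$$
on the strips with $c_j\ne0$, and let $\psi=0$ elsewhere. Add to $\Pi$ an independent Poisson process with mean measure $\psi\,d\mu$, and call the resulting law $\mathbb P^\psi$.

The likelihood ratio is $\exp(-\int\psi\,d\mu)\prod_{z\in\Pi}(1+\psi(z))$. Hölder's inequality therefore gives, for $g>1$,
$$\mathbb P^\psi(\mathcal E)\le\mathbb P(\mathcal E)^{1-1/g}\exp\Big\{\frac1g\int[(1+\psi)^g-1-g\psi]\,d\mu\Big\}.\tag{9}$$
We also have $\int\psi^2d\mu\le2a^2\log T$.

For $4\le\rho\le T$, consider an added point in $U_j$ with $\zeta\le\rho$ and $\sigma_ju_x'x\le-3|u_x|$. It satisfies $n\sigma_j(u'z-\tau_j)<-\rho$. The mean number of such points is at least $a\sqrt\rho/K$. By Lemma 3.1, if the added mass is at most $e^\xi$, then with probability at least $1-e^{-\xi}$,
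$$\sigma_jW_j(u,-\sigma_jw)\ \text{ increases by at least }\ a\sqrt\rho/K-K\xi,\tag{10}$$
simultaneously for all $4\le\rho\le T$, all $0\le w\le\rho$ and all $j$ with $c_j\neq0$.

Define
$$\mathcal P_\pm(T)=\{W(u)\ge\pm\sqrt\rho/\ell^2\ \text{ whenever }L\le\rho\le T\}.$$

**Lemma 3.4** Uniformly over frames and over $2L\le T\le n^{3/4}$,
$$\mathbb P(\mathcal P_\pm(T))=T^{-d}n^{o(1)}.$$
The same holds with $-W$ in place of $W$.

**Proof:** Write $p_\pm$ for the two probabilities, so that $p_+\le p_-$. The argument does not depend on the signs of the $c_j$.

*Comparison.* Take $a=1/\ell$ and $\xi=\log^2n$. By (10), with probability at least $1/2$ the added points raise $W(u)$ by at least $2\sqrt\rho/\ell^2$ throughout $L\le\rho\le T$. They are independent of $\Pi$, so $\mathbb P^\psi(\mathcal P_+)\ge p_-/2$.

Apply (9) with $g=\log n$. Since $g\psi\le1$, the integrand is at most $g^2\psi^2$, and its integral tends to zero. Thus
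$$p_-\le4p_+^{\,1-1/\log n}.\tag{11}$$

*Upper bound.* The field $X(u)=\sum_jc_j\Pi\{z:u'z\le\tau_j\}$ has a rotation invariant law, and $W(u)=X(u)-X(u_0)$. Consider the set of $u$ such that $X(v)>X(u)$ whenever $L\le n|v-u|\le T$. Each fixed $u$ belongs to it with probability at least $p_+$.

Any two members of this set in a cap of radius $T/(2n)$ must be less than $L/n$ apart. Its intersection with the cap therefore has measure at most $K(L/n)^d$. Taking expectations gives $p_+\le K(L/T)^d$.

*Lower bound.* By Lemma 3.1, with probability at least $1/2$,
$$|X(v)-X(u)|\le\ell\sqrt{1+n|v-u|}\quad\text{for all }u,v.$$
On this event we use a conical penalty, as in Ekeland (1974). Put $\lambda=1/(2\ell^2\sqrt T)$, and let $u^*$ minimize $X(v)+\lambda n|v-u_0|$ to within 1. Comparison with $v=u_0$ gives $n|u^*-u_0|\le K\ell^6T$.

The triangle inequality gives $X(v)\ge X(u^*)-1-\lambda n|v-u^*|$ for all $v$. Hence, if $n|u-u^*|\le1$ and $L\le n|v-u|\le T$,
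$$X(v)-X(u)\ge-2\ell-\lambda n|v-u|\ge-\sqrt{n|v-u|}/\ell^2.$$
So the event $\mathcal P_-(T)$, recentred at $u$, holds for all $u$ in a cap of radius $1/n$. This cap lies in a fixed cap of radius $K\ell^6T/n$. Rotation invariance gives $p_-\ge(\ell^6T)^{-d}/K$.

The two bounds and (11) prove the lemma. ■

### 3.4 The smallest distances

For $\rho\le L$, the error in Lemma 3.2(ii) may exceed $W$. We treat this range by exact inequalities between order statistics.

Put $\eta=\sqrt{\max(\rho,A^4)}$. Let $\mathcal M$ be the event that the following hold for every $u$ with $\rho\le L$ and every $j$ with $c_j\ne0$.

(a) $\sigma_jW_j(u,\sigma_jA\eta)\ge3$. If $\alpha>1$, we also require $\pm W_0(u,\pm A\eta)\ge3$ for both signs.

(b) If $\rho\ge A^4$, then $\sigma_jW_j(u,-\sigma_jA^2\eta)\ge3$.

(c) No point of $U_j$ has height in $[-A^4(1+|z|),\,0]$.

**Lemma 3.5**

(i) Uniformly over frames and over $2L\le T\le n^{3/4}$, we have $\mathbb P(\mathcal M\cap\mathcal P_+(T))\ge T^{-d}n^{-o(1)}$.

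(ii) If $f$ is exact, then on $\Omega_n\cap E_f\cap\mathcal M$ every generic $u$ with $\rho\le L$ satisfies $I(u)\supset I_0$ or $H(u)\ge1$.

**Proof:** (i) Conditions (a) and (b) involve only points with $n|e-\tau_j|\le2L\log n$ for some $j$. This region has mass at most $L^2$. Apply Lemma 3.1 there with $\xi=2A$. With probability tending to one,
$$W_j(u,w)=(\varphi(jc)+o(1))w+O(\sqrt A\,\eta)\qquad\text{for all }\rho\le L,\ |w|\le A^2\eta.$$
Then (a) holds, and the left side of (b) is at least $-A^2\eta$.

Now add points with $a=A^3$ and heights up to $L$. This preserves (a). For $\rho\ge A^4$ we have $A^2\eta\le\rho$, so (10) with $\xi=2A$ raises the left side of (b) by at least $A^3\eta/K-KA$. Thus (a) and (b) hold together with $\mathbb P^\psi$-probability at least $1/2$. By (9) with $g=2$, their $\mathbb P$-probability is at least $e^{-2A^7}/4$.

The region in (c) has mass at most $KA^4$, so (c) has probability at least $e^{-KA^4}$.

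When $\alpha>1$, the condition on $W_0$ depends only on $U_0$. It is independent of the other conditions and of $\mathcal P_+(T)$, because $c_0=0$. All remaining conditions, and $\mathcal P_+(T)$, are increasing in the points of positive height and decreasing in the other points. Such events are positively correlated, by the Harris–FKG inequality for Poisson processes (Last and Penrose (2017), Theorem 20.4). Lemma 3.4 now gives (i).

(ii) We first record a consequence of (c). For $c_j\ne0$,
$$\sigma_j(e_i-\tau_j)\le0\ \text{ and }\ \rho\le A^4\quad\Longrightarrow\quad\sigma_j(u'z_i-\tau_j)<-A^4/n.\tag{12}$$

*The case $\alpha=1$.* Let $r_{(1)}<\dots<r_{(n)}$ be the ordered projections on $u$. The retained ranks are $k(u)+1,\dots,k(u)+h$, so
$$k(u)\ge l\iff r_{(l)}+r_{(l+h)}<2m(u).\tag{13}$$
Write $k=\nu_{-1}$, so that $\nu_1=k+h$.

Suppose $\rho\le A^4$. By (a),
$$m(u)>m_0-A^3/n,\qquad r_{(k+1)}\le\tau_{-1}+A^3/n,\qquad r_{(k+h+1)}\le\tau_1+A^3/n.$$
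By (12), $r_{(k)}<\tau_{-1}-A^4/n$ and $r_{(k+h)}<\tau_1-A^4/n$. Hence (13) gives $k(u)\ge k$.

If $k(u)=k$, then (13) and the last display force
$$r_{(k+1)}\ge\tau_{-1}-3A^3/n,\qquad r_{(k+h+1)}\ge\tau_1-3A^3/n.$$
By (12), the lowest $k$ projections then belong exactly to the points with $e_i\le\tau_{-1}$, and the lowest $k+h$ to those with $e_i\le\tau_1$. So $I(u)=\{i:\tau_{-1}<e_i\le\tau_1\}$.

At $u_0$, the choice of $\nu_0$ gives $m(u_0)\le m_0$, and (13) gives $k(u_0)\le k$. Therefore $k(u_0)=k$. For $\rho\le A^4$, it follows that either $H(u)\ge1$ or $I(u)=I_0$.

For $\rho\ge A^4$, (b) gives $m(u)>m_0$, $r_{(k+1)}\le\tau_{-1}$ and $r_{(k+h+1)}\le\tau_1$. Thus $H(u)\ge1$ by (13).

*The case $\alpha>1$.* By (a), $|m(u)-m_0|\le A\eta/n$. More than half of the $e_i$ lie within $s_0$ of $m_0$, so $s(u_0)\le s_0+A^3/n$. Therefore
$$I_0\subset I^*:=\{i:\tau_{-\alpha}\le e_i\le\tau_\alpha\}.$$
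By (c), no $e_i$ equals $\tau_{\pm\alpha}$, so $|I^*|=\nu_\alpha-\nu_{-\alpha}$.

Suppose $\rho\le A^4$. By (a), fewer than half of the projections lie in $(\tau_{-1}+A^3/n,\ \tau_1-A^3/n]$. Thus $s(u)\ge s_0-2A^3/n$, and the retention interval contains $[\tau_{-\alpha}+KA^3/n,\ \tau_\alpha-KA^3/n]$. By (12), $I(u)\supset I^*\supset I_0$.

Suppose $\rho\ge A^4$. In the same way, (b) at $j=\pm1$ gives $s(u)\ge s_0+(A^2-A)\eta/n$. So the retention interval contains $[\tau_{-\alpha},\tau_\alpha]$. By (b) at $j=\pm\alpha$, this interval holds at least $|I^*|+6$ projections. Hence $H(u)\ge1$. ■

### 3.5 The exponents

**Theorem 3.1** Let the observations be independent with a common nonsingular normal law on $\mathbb R^p$. Fix $p\ge2$ and $\alpha\ge1$. As $n\to\infty$, the probability that the LST exists satisfies
$$
\frac{\log\pi_n}{\log n}\longrightarrow\begin{cases}
-2(p-1)/3,&\alpha>1,\\
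-\min\{(p-1)/3,\ 1/2\},&\alpha=1.
\end{cases}
$$

**Proof:** By (5), it suffices to estimate $P(u_0\in\mathcal C)$.

*Upper bound.* Work on $\Omega_n\cap E_f$. Suppose that $u_0\in\mathcal C$ and $R/2<|M|\le R$, where $L^2\le R\le Kn$. Put $T=R^{2/3}/\ell^2$, which lies in $[2L,n^{3/4}]$. For generic $u$ with $L\le\rho\le T$, Lemma 3.2(iii) gives
$$\operatorname{sgn}(M)H(u)\ge-1-2\rho^2/R\ge-1-2\sqrt\rho/\ell^3.$$
Since $\rho^{1/4}\le\sqrt\rho/\ell^4$, Lemma 3.2(ii) gives $\operatorname{sgn}(M)W(u)\ge-\sqrt\rho/(2\ell^2)$.

Passing to a nongeneric limit changes $W$ by $O(1)$, because a hyperplane contains at most $p$ observations. Thus $\mathcal P_-(T)$ holds for $W$ or for $-W$. By Lemma 3.4, this event has $\mathbb P$-probability at most $R^{-2d/3}n^{o(1)}$.

If $\alpha>1$, take $R=n\gamma^2$. Lemma 3.3(i) and (8) give $P(u_0\in\mathcal C)\le n^{-2d/3+o(1)}$.

If $\alpha=1$, Lemma 3.3(ii) and (8) give
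$$P(u_0\in\mathcal C,\ R/2<|M|\le R)\le R^{1-2d/3}n^{-1/2+o(1)},\qquad P(|M|\le L^2)\le n^{-1/2+o(1)}.$$
By (4), $M=\tilde O(\sqrt n)$ on $\Omega_n$. Sum over the $O(\log n)$ values $R=2^iL^2$ needed to cover this range. For $d=1$ the largest $R$ dominates, giving $n^{-1/3+o(1)}$. For $d\ge2$ the power of $R$ is negative, giving $n^{-1/2+o(1)}$.

*Lower bound.* Choose
$$R=\begin{cases}n\gamma^2,&\alpha>1,\\ \sqrt n,&\alpha=1,\ d=1,\\ L^2,&\alpha=1,\ d\ge2,\end{cases}\qquad T=\ell^2R^{2/3}.$$
For an exact frame $f$, consider the event
$$\mathcal G_f=\Omega_n\cap E_f\cap\mathcal M\cap\mathcal P_+(T)\cap\{R\le M_f\le2R\}.$$
On it, $R/2\le M\le3R$, and the last two terms in Lemma 3.2(iii) are $o(R)$. So $H(u)\ge1$ implies $D(u)>0$ for generic $u$ with $\rho\le n^{4/5}$. We check that $D(u)\ge0$ for every generic $u$.

- For $\rho\le L$, use Lemmas 3.5(ii) and 3.2(i).
- For $L\le\rho\le T$, we have $H(u)\ge\sqrt\rho/\ell^2-\tilde O(\rho^{1/4})\ge1$.
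- For $T\le\rho\le n^{4/5}$, we have $MH(u)=\tilde O(R\sqrt\rho)$, whereas $\rho^2\ge\ell^3R\sqrt\rho$. The quadratic term dominates.
- For $\rho\ge n^{4/5}$, use Lemma 3.2(i).

Generic directions are dense and $D$ is upper semicontinuous. Hence $D\ge0$ everywhere, and $\mathcal G_f\subset\{u_0\in\mathcal C\}$.

At most $\tilde O(1)$ of the events $\mathcal G_f$ occur together. Sum their probabilities over exact frames, using (8) and Lemmas 3.3 and 3.5(i). There are polynomially many frames, so negligible terms remain negligible. We obtain
$$P(u_0\in\mathcal C)\ge\begin{cases}R^{-2d/3}n^{-o(1)},&\alpha>1,\\ R^{1-2d/3}n^{-1/2-o(1)},&\alpha=1.\end{cases}$$
With the chosen values of $R$, these match the upper bounds. ■

## 4 Consequences for definition and computation

Existence can be restored by replacing $Q$ with its lower semicontinuous envelope $\underline Q$, the largest lower semicontinuous function below $Q$. The resulting estimator is rarely a least squares fit.

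**Corollary 4.1** Under the assumptions of Theorem 3.1, with $n\ge2p+1$, the function $\underline Q$ almost surely has a minimizer. With probability $1-\pi_n$, no minimizer of $\underline Q$ is the LS fit of any subset of more than $p$ observations. In particular, none then solves the normal equations on its own retained set.

**Proof:** We have $nQ(\beta)\ge\min_{|I|=h}\sum_{i\in I}r_i^2$. The right side is continuous and almost surely tends to infinity with $|\beta|$. So $\underline Q$ attains its minimum, which equals $\inf Q$.

By Theorem 2.1(i), $Q$ is continuous at each of the subset LS fits in question. If one of them minimizes $\underline Q$, it also minimizes $Q$. Conversely, by (2), a minimizer of $Q$ is the LS fit of its retained set, and it minimizes $\underline Q$. ■

**Remark 4.1** Zuo and Zuo (2025, Section 5) propose computing the LST exactly by enumerating the retained sets and fitting LS to each. For normal data, any procedure that returns such a fit attains $\inf Q$ with probability at most $\pi_n$, however many subsets it examines.

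**Corollary 4.2** Under the assumptions of Theorem 3.1, let $\alpha>1$ and $p\ge3$. Along an infinite sequence of observations, the LST almost surely exists for only finitely many sample sizes.

**Proof:** Here $\pi_n\le n^{-4/3+o(1)}$ is summable. Apply the Borel–Cantelli lemma. ■

## 5 Concluding remarks

For normal data, the probability that the LST exists tends to zero at every fixed trimming level, and Theorem 3.1 gives the exact exponent. For $\alpha>1$, each additional covariate costs a factor $n^{-2/3+o(1)}$. For $\alpha=1$, the exponent stops changing at two covariates. From there on, the lower bound comes from samples in which the median and the mean of the retained residuals agree to within $n^{-1+o(1)}$.

Large sample statements about the LST should therefore be formulated for approximate minimizers of $Q$, or for minimizers of $\underline Q$.

Two questions remain open. We have not determined the factors $n^{o(1)}$ in (1). Also, although Theorem 2.1 holds for all elliptical densities, the exponents are proved only for the normal law.
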